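# Selection with Noisy Responses and No Noise Model: The Exact Price of FDR Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformalized selection extracts promising candidates from a large pool while controlling the false discovery rate (FDR). When calibration responses are noisy, existing corrections rely on a known or consistently estimated contamination model. We determine what such a model is worth when calibration items can be measured repeatedly. Our only assumptions on the noise are that replicates are conditionally i.i.d. and that a null item gives a favorable response with probability at most one half. Using $N$ responses, at most $r$ per item and none of them clean, we construct a procedure with finite-sample FDR control under every such contamination. For regular populations, and $r$ between a power of $\log N$ and $N$, its power falls short of the oracle's by $O\{N^{-1}+(r\log N)^{-\beta/2}\}$, where $\beta$ is a margin exponent. No adaptive procedure improves this rate. For smooth measurement noise with Fisher information $\mathcal I$, we show that the optimal loss is
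$$(1+o(1))\,\frac{\pi\kappa f_*}{\sqrt{\mathcal I\,r\log(N/\sqrt r)}},$$
with explicit population constants $\kappa$ and $f_*$. This formula is the same whether FDR control is required only under the true noise law or under all contaminations above. To first order, trusting the noise model buys no power.

## 1 Introduction

Automatic labeling and drug screening both use a predictive model to shortlist candidates whose true responses are costly to obtain. A shortlist is useful only if few of its members are false. Conformalized selection provides this guarantee for any predictor by calibrating a score threshold on labeled data (Jin and Candès, 2023; Sun and Xia, 2025).

Calibration responses are often noisy. Yu, Wei and Jing (2026) showed that noise can destroy either the validity or the power of these methods. They proposed Robust Conformalized Selection (RCS), which restores both asymptotically by reweighting the calibration data. The weights depend on the contamination mechanism, which must be known or learned, typically from clean responses. This is a serious requirement:

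- In *label annotation*, error rates vary with the difficulty of the item, and gold labels may not exist.
- In *drug discovery*, assay errors may be skewed, heavy-tailed or compound-specific, and the true activity is never observed.

In both settings, however, an item can be measured again. This raises two questions. How much power can an FDR-controlling procedure attain if it replicates measurements but has no noise model? How much more could it attain if the model were known exactly?

### 1.1 Our Contributions

We answer these questions for both tasks of Yu, Wei and Jing (2026), allowing arbitrary adaptive allocation of the measurements.

1. **Validity without a model.** We construct *Replicated Selection* (RepS), which controls the FDR in finite samples under unknown, item-dependent noise (Theorem 7).
2. **The optimal rate.** RepS has regret $O\{N^{-1}+(r\log N)^{-\beta/2}\}$ without knowing $\beta$, and this is optimal (Theorems 4 and 8). Unknown class-conditional noise therefore costs the same order, $1/N$, as calibrating on clean labels.
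3. **The exact value of the noise model.** For smooth noise we find the leading constant of the optimal regret and show that knowing the noise law does not change it (Theorems 5 and 9). Replication, in contrast, is essential. With one response per item the regret is at least $c/\log N$, even for known Gaussian noise. With unrestricted replication it is of order $(N\log N)^{-1/2}$.

The lower bounds hold at each fixed distribution, even for procedures tailored to it. The factor $\pi$ comes from Beurling's extremal majorant of the step function.

**Paper outline.** Section 2 formulates the problem. Section 3 gives the lower bounds, and Section 4 develops RepS and its guarantees. Section 5 treats two common noise models, and Section 6 discusses limitations. Related work is in Appendix A and proofs are in Appendix B.

## 2 Preliminary

### 2.1 Problem Setup

An *item* has a score $U$, a null indicator $H\in\{0,1\}$ and a response distribution $\Gamma$. Only $U$ is visible, and small scores are promising. Each *query* of an item returns an independent response from its $\Gamma$. A known function of the response gives a *vote* $V\in\{-1,+1\}$. Write $\Theta=\int V\,d\Gamma$ for the item's mean vote.

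**Task 1.** Given a predicted label $\hat Y$, let $H=\mathbb I\{\hat Y\ne Y\}$. A response is a pair $(\hat Y,\tilde Y)$ with $\tilde Y$ a noisy label, and $V=+1$ when $\tilde Y=\hat Y$.

**Task 2.** Given a threshold $c_0$, let $H=\mathbb I\{Y\le c_0\}$. A response is a measurement $\tilde Y$, and $V=+1$ when $\tilde Y>c_0$.

Let $\mathcal P$ be the class of all item laws for which $U$ is uniform on $(0,1)$ and
$$H=1\ \Longrightarrow\ \Theta\le0 .$$
In Task 1 it suffices that no wrong label is reported more than half the time. In Task 2 it suffices that each item's measurement error has median zero.

**Remark 1.** Uniformity of $U$ is a normalization, since unlabeled data are free. Replacing a score by its normalized, randomized rank among fresh unlabeled scores makes it exactly uniform.

There are infinitely many calibration items and $m$ test items, all i.i.d. A *procedure* sees all scores and makes at most $N$ adaptive queries of calibration items, at most $r\le N$ per item. It then selects a set $\mathcal R$ of test items, possibly at random. Define
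$$\mathrm{FDR}=\mathbb E\frac{\sum_{j\in\mathcal R}H_j}{1\vee|\mathcal R|},\qquad \mathrm{Power}=\frac1m\,\mathbb E\sum_{j\in\mathcal R}(1-H_j).$$
Fix a level $\alpha\in(0,1)$. Let $\eta(u)=\mathbb P(H=1\mid U=u)$ and $G(t)=\int_0^t\eta$. The rule $\{U\le t\}$ has population false discovery proportion $\phi(t)=G(t)/t$, with $\phi(0)=0$, and power $T(t)=t-G(t)$.

The remaining conditions are used only to study power.

**Assumption 2.**

1. $H=\mathbb I\{\Theta\le0\}$ almost surely.
2. The difference quotients of $\eta$ lie between two positive constants, and $\eta(0)<\alpha<G(1)$. Let $t_*$ solve $\phi(t_*)=\alpha$, and put
$$\eta_*=\eta(t_*),\qquad \kappa=\frac{1-\eta_*}{\eta_*-\alpha},\qquad\lambda=\kappa t_*=\frac{T'(t_*)}{\phi'(t_*)}.$$
3. For some $c>0$ and all $t\in[0,1]$, $\;T(t)-\lambda\phi(t)\le T(t_*)-\lambda\alpha-c(t-t_*)^2$.

Part 3 is needed only for lower bounds. It prevents a lottery over thresholds from beating the oracle threshold $t_*$. It follows from part 2 if $\eta$ is convex and $\eta(0)=0$.

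The *regret* of a procedure at $P$ is $\mathrm{Reg}=T(t_*)-\mathrm{Power}$. Let $\mathrm{Reg}^*(P;\mathcal Q)$ be its infimum over procedures that have $\mathrm{FDR}\le\alpha$ at every law in $\mathcal Q$.

We say that $P$ has *margin* $\beta\in(0,\infty)$ if $\mathbb P(|\Theta|\le x\mid U)\le Cx^\beta$ for all $x>0$. It has margin $\infty$ if $|\Theta|$ is bounded away from zero. In that case powers such as $r^{-\beta}$ are read as zero.

To describe a known noise law we use the following notion.

**Definition 3.** A *smooth channel* is a family $(p_z)_{z\in\mathbb R}$ of positive response densities with two properties.

- For some $\vartheta_0\in(0,1]$, the map $z\mapsto\log p_z(y)$ extends analytically to $|\mathrm{Im}\,z|<2\vartheta_0$, with second derivative bounded uniformly in $(z,y)$.
- The mean vote $\Theta(z)$ is increasing, with $\Theta(0)=0$ and $\Theta'(0)>0$.

Let $\mathcal I$ be the Fisher information at zero. Let $\mathcal P_p\subset\mathcal P$ consist of the laws with $\Gamma=p_Z$ and $H=\mathbb I\{Z\le0\}$ for a latent variable $Z$.

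Examples include additive Gaussian, logistic and Student noise, with $Z=Y-c_0$. Binary responses with mean $\tanh Z$ are another example.

### 2.2 Recap: Existing Methods and a Baseline

The cfBH procedure of Jin and Candès (2023) controls the FDR for whichever labels it is calibrated on. RCS uses one noisy response per item and corrects for the noise through estimated weights.

Replication suggests a simple baseline. Query $\lfloor N/r\rfloor$ items $r$ times each, and label an item null unless its votes sum to at least $\sqrt{2r\log(1/\delta)}$. Then run cfBH at level $(1-\delta)\alpha$. By Hoeffding's inequality, a null test item would receive a null label with probability at least $1-\delta$. The baseline therefore has $\mathrm{FDR}\le\alpha$ on $\mathcal P$ for all $N,r,m$. However, it spends most queries on easy items, and it cannot resolve items with $|\Theta|\ll r^{-1/2}$.

## 3 Effects of Contamination on Attainable Power

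Write $\Lambda=\log N$. Limits are taken as $N\to\infty$, with $r$ and $m$ allowed to depend on $N$.

**Theorem 4.** Let $P$ satisfy Assumption 2. There are $c,C>0$ such that the following hold for large $N$, all $1\le r\le N$ and all $m$.

1. $\mathrm{Reg}^*(P;\mathcal P)\ge c/N-C/m$, even if the responses under $P$ are clean.
2. Suppose that $P\in\mathcal P_p$ for a smooth channel. Suppose also that, for $u$ in a subinterval of $(0,t_*)$, the law of $Z$ given $U=u$ has density at least a fixed positive multiple of $|z|^{\beta-1}$ on a fixed neighborhood of zero. Then
$$\mathrm{Reg}^*(P;\mathcal P_p)\ge c\{(r+\Lambda)\Lambda\}^{-\beta/2}-C/m.$$

Continuous responses typically have $\beta=1$. We say that $P\in\mathcal P_p$ has a *regular boundary* if $Z$ has a bounded conditional density $f(z\mid u)$ near $z=0$ such that
$$\lim_{z\to0}\sup_u|f(z\mid u)-f(0\mid u)|=0,\qquad f_*:=\int_0^{t_*}f(0\mid u)\,du>0.$$
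For such a law, define
$$\mathsf R_{N,r}=\frac{\pi\kappa f_*}{\sqrt{\mathcal I\,r\log(N/\sqrt r)}}.$$

**Theorem 5.** Let $P\in\mathcal P_p$ satisfy Assumption 2 and have a regular boundary. If $\Lambda^3\le r\le N\le m$, then $\mathrm{Reg}^*(P;\mathcal P_p)\ge(1-o(1))\mathsf R_{N,r}$.

The proof rounds latent values near zero to a lattice of spacing $2\pi/\omega$ that contains zero. This adds about $\pi f_*/\omega$ of null mass to the oracle's selection. No adaptive design can respond adequately to the change once $\omega^2$ exceeds $\mathcal I r\log(N/\sqrt r)$.

## 4 Replicated Selection

### 4.1 Methodology

Fix $\varepsilon\in(0,1/10)$, a bounded function $\psi$ of the response, and a number $v>0$. The *default* is $(\psi,v)=(V,1)$. Other choices encode a guess about the noise and do not affect validity. Write $\mu=\int\psi\,d\Gamma$ and set
$$L=\lceil\log_2N\rceil,\quad r_0=\lfloor r/\Lambda^8\rfloor,\quad r_1=2\lfloor(1-\varepsilon)r/2\rfloor,\quad h=\Lambda/\sqrt{r_0},\quad b=\lfloor\varepsilon N/6\rfloor .$$

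**Easy items.** Let $S_k$ be the sum of an item's first $k$ votes. For $1\le\ell\le L$, the *level-$\ell$ test* stops at the first $k\le k_\ell:=2^\ell\wedge r_0$ with $|S_k|\ge\sqrt{6\ell k}$. Its verdict is *favorable* if $S_k>0$ and *unfavorable* if $S_k<0$. If there is no such $k$, it is *undecided*. Put
$$D_\ell^+=\mathbb I\{\text{not favorable}\},\qquad D_\ell^-=\mathbb I\{\text{unfavorable}\},\qquad D_0^\pm=0.$$
The votes used at level $\ell$ also determine $D_{\ell-1}^\pm$.

A *run* on an interval $I$ tests fresh items with $U\in I$, one after another, until its budget is spent. An unfinished last item is discarded. Make an independent run at each level $\ell$, with budget $b_\ell=\lfloor b/\{\ell(\ell+1)\}\rfloor$, and define
$$\hat A^\pm(I)=\sum_{\ell=1}^L\big(\text{average of }D_\ell^\pm-D_{\ell-1}^\pm\text{ in run }\ell\big).$$
Define $\hat G(t)$ in the same way as $\hat A^+((0,1])$, with each item's contribution multiplied by $\mathbb I\{U\le t\}$.

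**Hard items.** The estimate $\hat A^+$ counts undecided items as null. We remove most of this bias using a variant of Beurling's function.

**Lemma 6.** There is a real function $B\ge\mathbb I_{(-\infty,\varepsilon]}$ with $B'(x)=\int_{-1}^1\chi(\xi)e^{i\xi x}d\xi$ for a bounded $\chi$. It can be chosen so that $B^\circ:=B-\mathbb I_{(-\infty,0]}$ decays faster than every power and $\int B^\circ\le\pi+2\varepsilon$.

Call an item *hard* if its level-$L$ test is undecided and, over those $r_0$ responses, the averages satisfy $|\overline\psi|\le h$ and $\overline{\psi^2}\le(1+\varepsilon)v$. Make a level-$L$ run on $I$ with budget $b$. Suppose it finishes $J$ items, of which $J'$ are hard, and let $\hat q=J'/J$.

Unless $0<\hat q\le\Lambda^{-26}$, set $\Delta(I)=0$. Otherwise, call the refinement *active* and put
$$n=J'\wedge\lfloor N/r\rfloor,\qquad K=n/\hat q,\qquad\omega^2=(1-3\varepsilon)\,r_1\log K/v.$$
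For each of the first $n$ hard items, take $r_1$ new responses, with values $\psi_1,\dots,\psi_{r_1}$. Let $d_1,d_2$ be the averages of $\psi-V$ over the two halves of these responses, and compute
$$\Pi(\xi)=\prod_{k=1}^{r_1}\Big(1+\frac{i\xi\omega\psi_k}{r_1}\Big),$$
$$M=B(0)+\mathrm{Re}\int_{-1}^1\chi(\xi)\frac{\Pi(\xi)-1}{i\xi}\,d\xi+\frac{\omega^2d_1d_2}{\varepsilon^2}+\Lambda^2h^2.$$
Set $\Delta(I)=\hat q(1-\overline M)$, where $\overline M$ is the average over these $n$ items.

The idea is that $\Pi(\xi)$ is nearly unbiased for $e^{i\xi\omega\mu}$. Hence $M$ is nearly unbiased for the left side of
$$B(\omega\mu)+\omega^2(\mu-\Theta)^2/\varepsilon^2\ \ge\ \mathbb I\{\Theta\le0\}.\tag{1}$$
Inequality (1) holds for every noise law: if $\Theta\le0$, then either $\omega\mu\le\varepsilon$ or $\omega(\mu-\Theta)>\varepsilon$. Its second term protects against a wrong guess $\psi$ and nearly vanishes when the guess is right.

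Because the FDR is an expectation, bias costs power at first order, while random error costs power only at second order. We can therefore afford a polynomially large variance in $M$. This lets $\omega$ exceed $\sqrt r$ by a factor of order $\sqrt{\log N}$.

**Algorithm 1 (RepS).** Every estimate below uses fresh items.

1. Let $t_0$ be the largest $t\in\{1/N,2/N,\dots,1\}$ with $\hat G(t)\le\alpha t$, or $1/N$ if there is none. Let $\hat\eta=\hat A^+((t_0-1/N,t_0])$.
2. With $I_0=(0,t_0]$, compute $\hat\phi=\hat A^+(I_0)-\Delta(I_0)$.
3. Let $x$ be the projection of $(\hat\phi-\alpha)/(\hat\eta-\alpha)$ onto $[(-\alpha/8)\vee(t_0-1),\,\alpha/8]$, or $x=0$ if $\hat\eta\le\alpha$. Put $t_1=t_0/(1+x)$, and let $I_1$ be the interval between $t_0$ and $t_1$.
4. With $\varsigma$ the sign of $x$, compute
$$\hat E=\hat\phi-\alpha+x\{\hat A^{\varsigma}(I_0)-\hat A^{-\varsigma}(I_1)\},$$
omitting the last term if $x=0$.
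5. With probability $\varpi=1\wedge\{8(\hat E_++N^{-2})/\alpha\}$, select nothing. Otherwise select the test items with $U\le t_1$.

The algorithm makes at most $6b+\lfloor N/r\rfloor r_1\le N$ queries. For large $N$, it makes at most $r_0+r_1\le r$ per item.

### 4.2 FDR Control and Optimality

**Theorem 7.** There is $N_0$, depending only on $(\alpha,\varepsilon,\|\psi\|_\infty,v)$, such that RepS has $\mathrm{FDR}\le\alpha$ for all $N\ge N_0$, all $\Lambda^{13}\le r\le N$, all $m$ and all $P\in\mathcal P$.

There is no remainder term, and $N_0$ does not depend on $P$. For the remaining pairs $(N,r)$ we define RepS to be the baseline of Section 2.2, so that it is valid at every sample size.

**Theorem 8.** Let $P$ satisfy parts 1 and 2 of Assumption 2 and have margin $\beta\in(0,\infty]$. There is $a=a(\beta)$ such that, for $\Lambda^a\le r\le N$, default RepS satisfies
$$\mathrm{Reg}=O\big\{N^{-1}+(r\log N)^{-\beta/2}\big\}.$$

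Under the conditions of Theorem 4, this rate is optimal once $m/N$ exceeds a constant. Our main result identifies the leading constant.

**Theorem 9.** Let $P\in\mathcal P_p$ satisfy Assumption 2 and have a regular boundary. There is an absolute constant $a$ such that, for $\Lambda^a\le r\le N\le m$,
$$\mathrm{Reg}^*(P;\mathcal P)\ \sim\ \mathrm{Reg}^*(P;\mathcal P_p)\ \sim\ \frac{\pi\kappa f_*}{\sqrt{\mathcal I\,r\log(N/\sqrt r)}}.$$
For every $\delta>0$, RepS attains this value within a factor $1+\delta+o(1)$, using parameters that depend only on $\delta$ and the channel.

A procedure can thus use a correct noise model with full efficiency and still control the FDR when that model is wrong. This differs from classical estimation of a median, where protection against asymmetric errors costs a factor $\pi/2$ in variance at the Gaussian.

## 5 Specializations

### 5.1 Unknown Class-Conditional Noise

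In Task 1, suppose that replicate labels are drawn from row $Y$ of an unknown transition matrix $\mathbf T$ whose diagonal entries exceed $1/2$. Then $\Theta=2T_{Y\hat Y}-1$, so part 1 of Assumption 2 holds and the margin is infinite.

Under part 2, Theorem 8 gives regret $O(1/N)$ with polylogarithmically many replicates per item. Neither $\mathbf T$ nor the class probabilities are estimated. By Theorem 4, clean labels would not improve this order. Group-wise FDR control follows by running RepS within each group.

### 5.2 Additive Gaussian Noise

In Task 2, let the noise be $N(0,\sigma^2)$, so that $\mathcal I=\sigma^{-2}$. Take $P$ as in Theorem 9 and $m\ge N$.

For $r=1$, Theorem 4 gives regret at least $c/\log N$, even if $\sigma$ is known. For $r=N$, the optimal regret is
$$(1+o(1))\,\frac{\sqrt2\,\pi\kappa\sigma f_*}{\sqrt{N\log N}},$$
and it is attainable with FDR control under all median-zero errors. Default RepS uses only signs and makes no guess about the noise. By (9) below, it is within a factor $\sqrt{\pi/2}+O(\varepsilon)$ of this optimum.

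For a concrete example, let $Y-c_0$ given $U=u$ be normal with unit variance and probability $u$ of being negative. For $\alpha<1/2$ all the assumptions hold, with $t_*=2\alpha$ and $\kappa=(1-2\alpha)/\alpha$.

## 6 Discussion

When responses can be replicated, FDR control needs neither a contamination model nor clean data. For smooth noise, dispensing with the model costs nothing at first order.

The results have limitations. RepS is designed to identify the optimum. Its logarithmic factors make $N_0$ far too large for practice, and we report no experiments. Systematic errors that make a null item look favorable most of the time are outside $\mathcal P$. Under differential privacy, replication would also consume privacy budget. A practical procedure with the same limit, and exact constants for $\beta\ne1$, are left open.

## Appendix A. Further Discussion of Related Work

The closest work is Yu, Wei and Jing (2026), whose guarantees are asymptotic and require consistent weights. Einbinder et al. (2024) and Sesia, Wang and Tong (2025) study conformal prediction with noisy labels. Lu, Chi and Zhang (2026) and the preprint arXiv:2612.33341 bound the clean FDR of selection calibrated on proxy labels. Hanada and Futami (2026) use multiple annotators for probability calibration under a Dawid–Skene model. To our knowledge, the optimal power of selection from adaptively replicated responses has not been determined before.

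Our query model also appears in the estimation of populations of coins or arms. Lee and Valiant (2021) find the adaptive complexity of estimating the positive fraction under a known gap. Brennan, Vinayak and Jamieson (2020) give conservative non-adaptive estimates for a known channel. Wang et al. (2022) study quantiles and other functionals, using perturbations that Gaussian smoothing conceals. Vinayak et al. (2019) obtain a logarithmic gain in resolution for non-adaptive Wasserstein estimation. Trading variance for a logarithmic reduction in bias is also central to entropy estimation (Wu and Yang, 2016).

Several of our tools are borrowed. The estimates $\hat A^\pm$ follow the adaptive multilevel idea of Giles and Haji-Ali (2019). The unbiasedness of budget-limited averages is from Glynn and Heidelberger (1990). Beurling's majorant and its duality with Poisson summation are presented in Vaaler (1985). Our lower bounds use two-point Hellinger comparisons in the tradition of Donoho and Liu (1991).

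## Appendix B. Technical Proofs

The constants $c,C>0$ may change from line to line, and $N$ is large. A quantity is *negligible* if it is $O(e^{-c\Lambda^2})$, and an event is negligible if its probability is. Negligibility survives multiplication by $N^C$. In statements about all of $\mathcal P$, constants depend only on $(\alpha,\varepsilon,\|\psi\|_\infty,v)$. The exponent in $\Lambda^C$ always depends only on $\beta$.

### B.1 Lemmas for the Lower Bounds

The *transcript* of a procedure consists of all scores, observed responses and internal randomness. Write $d_{\rm H}^2=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$ for the squared Hellinger distance between two transcript laws.

**Lemma 10.** Let $P$ satisfy Assumption 2, and let $Q\in\mathcal P$ have conditional null probability $\eta+\nu$. Put $\bar\nu=\int_0^{t_*}\nu$. If a procedure has $\mathrm{FDR}\le\alpha$ at $Q$, then its regret at $P$ satisfies
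$$\mathrm{Reg}\ge\kappa\bar\nu-C\big(\|\nu\|_\infty^2+d_{\rm H}^2+1/m\big).$$

*Proof.* Let $\delta_j=\mathbb I\{j\in\mathcal R\}$ and $\delta_j^*=\mathbb I\{U_j\le t_*\}$. Write $\langle\cdot\rangle$ for averages over the test items, and put $R=\langle\delta\rangle$ and $R^*=\langle\delta^*\rangle$. With $0/0=0$, define
$$\Phi=\langle\delta\eta\rangle/R,\qquad\Phi_Q=\langle\delta(\eta+\nu)\rangle/R,\qquad\Xi=T(t_*)-\langle\delta(1-\eta)\rangle+\lambda(\Phi-\alpha).$$
Test items are not queried, so $\mathbb E_Q\Phi_Q\le\alpha$ and $\mathrm{Reg}=\mathbb E\Xi+\lambda(\alpha-\mathbb E\Phi)$. Unmarked expectations are under $P$.

Let $\mathbb F$ be the empirical distribution function of the test scores, and let $D=\sup_u|\mathbb F(u)-u|$. Then $\mathbb ED^2\le C/m$. Put $G_m(t)=\int_0^t\eta(\mathbb F^{-1}(u))du$. Since $\eta$ is increasing and Lipschitz,
$$X:=\langle\delta\eta\rangle-G_m(R)\ge0,\qquad|G_m'-G'|\le CD.$$
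Let $\zeta(t)=(1+\lambda/t)(G_m-G)(t)$, with $\zeta(0)=0$. Then $|\zeta(t)-\zeta(t_*)|\le CD|t-t_*|$, and part 3 of Assumption 2 gives
$$\Xi\ge c(R-t_*)^2+X+\zeta(R).$$
Also $G_m(t_*)\ge\eta_*t_*-\langle(\eta_*-\eta)_+\rangle$, and the right side has mean $G(t_*)$. Thus $\mathbb E\zeta(t_*)\ge0$, and
$$\mathbb E\Xi\ge c\mathcal E-C/m,\qquad\mathcal E:=\mathbb E[(R-t_*)^2+X]+1/m.\tag{2}$$

Let $d=\langle|\delta-\delta^*|\rangle$. At most a fraction $d/2+2D$ of the scores lie within $d/4$ of $t_*$. Hence
$$cd(d/2-2D)\le\langle(\delta-\delta^*)(\eta-\eta_*)\rangle=X+\int_{R^*}^R(G_m'-\eta_*)\le X+C(|R-t_*|+D)^2 .$$
It follows that $e:=d+D+|\langle\delta^*\nu\rangle-\bar\nu|/\|\nu\|_\infty$ satisfies $\mathbb Ee^2\le C\mathcal E$. Moreover,
$$|\Phi-\alpha|\le Ce,\qquad|\Phi_Q-\Phi-\bar\nu/t_*|\le C\|\nu\|_\infty e .$$
These follow by expanding the ratios when $e\le t_*/2$, and by boundedness otherwise.

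For bounded $W$, Cauchy–Schwarz gives $|\mathbb E_QW-\mathbb EW|\le2d_{\rm H}\sqrt{\mathbb EW^2}+d_{\rm H}^2\|W\|_\infty$. Taking $W=\Phi_Q-\alpha-\bar\nu/t_*$ yields
$$\alpha-\mathbb E\Phi\ge\bar\nu/t_*-C(\|\nu\|_\infty+d_{\rm H})\sqrt{\mathcal E}-Cd_{\rm H}^2.$$
Multiply by $\lambda$, add (2), and minimize over $\mathcal E\ge0$. ∎

**Lemma 11.** Let $P',Q\in\mathcal P$. Let $1+e_i$ be the likelihood ratio of $Q$ to $P'$ for the observed responses of item $i$, given its score. If $|e_i|\le A$ for every response sequence of length at most $r$, then every procedure satisfies
$$d_{\rm H}^2\le\mathbb E_{P'}\sum_ie_i^2+(2+NA)\,\mathbb P_{P'}\big(\max_i|e_i|>1/2\big).$$

*Proof.* The query rule cancels from the transcript likelihood ratio, which equals $\prod_i(1+e_i)$. Each query changes one $e_i$ and preserves its conditional mean under $P'$. Hence $\mathbb E_{P'}\sum_ie_i=0$.

If all $|e_i|\le1/2$, then
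$$\prod_i(1+e_i)^{1/2}\ge1+\tfrac12\sum_i\log(1+e_i)\ge1+\tfrac12\sum_i(e_i-e_i^2).$$
Otherwise the left side is nonnegative and the last expression is at most $1+NA/2$. Take expectations in $d_{\rm H}^2=2-2\mathbb E_{P'}\prod_i(1+e_i)^{1/2}$. ∎

For a smooth channel, put $j_z=-\partial_z^2\log p_z$. Cauchy's estimate bounds the third derivative of $\log p_z$ on $|\mathrm{Im}\,z|\le\vartheta_0$. The ratio $p_{z+t}/p_z=\exp\{t\,\partial_z\log p_z+O(t^2)\}$ has mean one, so the score function has uniformly bounded exponential moments. We may therefore differentiate twice under the integral. In particular, $\mathcal I(z)=\mathbb E_zj_z$ is continuous, and for bounded $\psi$,
$$\mathbb E_z\psi=\mathbb E_0\psi+z\,\mathbb E_0\big[\psi\,\partial_z\log p_z|_{z=0}\big]+O(z^2).\tag{3}$$

**Lemma 12.** Let $w(z)=e^{-sz^2/2}$, $\Psi(z)=w(z)\prod_{l\le k}p_z(y_l)$ and $\Sigma_k(z)=\sum_{l\le k}j_z(y_l)$. For almost every response sequence and all $0<\vartheta\le\vartheta_0$, the transform $\hat\Psi(\xi)=\int\Psi(z)e^{i\xi z}dz$ satisfies
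$$|\hat\Psi(\xi)|\le e^{-|\xi|\vartheta}\int\Psi(z)\exp\big\{\tfrac12\vartheta^2(s+\Sigma_k(z))+Ck\vartheta^3\big\}dz .$$

*Proof.* By Fubini's theorem, $\Psi$ is integrable for almost every sequence. Taylor's formula bounds $|\Psi(z\pm i\vartheta)|$ by the displayed integrand. Shift the contour to $\mathrm{Im}\,z=\vartheta\,\mathrm{sign}(\xi)$. The vertical sides vanish along real sequences tending to $\pm\infty$ on which $\Psi\to0$. ∎

The same bound and Cauchy's estimate give $\int|\Psi'|<\infty$. Poisson summation therefore applies to $\Psi$.

### B.2 Proof of Theorem 4

*Part 1.* Let $dQ/dP=1+x(H-\eta(U))$ with $0<x\le1/2$. Then $Q\in\mathcal P$, $\nu=x\eta(1-\eta)$ and $|e_i|\le x$. Lemmas 10 and 11 give $\mathrm{Reg}\ge cx-CNx^2-C/m$. Take $x$ to be a small multiple of $1/N$.

*Part 2.* Choose an even Schwartz function $\mathcal K_0$ whose transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For an integer $l\ge\beta$, multiply it by $(1-\cos3x)^l$ and divide by the constant Fourier coefficient of that factor. The result $\mathcal K$ is even and Schwartz. It satisfies $\hat{\mathcal K}=1$ on $[-1,1]$ and $|\mathcal K(x)|\le C(1\wedge|x|^{\beta-1})$.

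For large constants $C_1,C_2$, set
$$s=C_1\Lambda,\qquad\omega=C_2\sqrt{(r+s)\Lambda},\qquad\vartheta=\vartheta_0\sqrt{\Lambda/(r+s)},\qquad f_0(z)=c(|z|\wedge z_0)^{\beta-1}.$$
For small $c,z_0$ and $u$ in the given subinterval, we can write
$$P(dz\mid u)=P_u^0(dz)+f_0(z)w(z)\mathbb I\{|z|\le z_0\}dz,\qquad P_u^0\ge0.$$
Define $P'$ by dropping the indicator and normalizing. Define $Q$ in the same way, but before normalizing add
$$c'\omega^{-\beta}w(z)\{\delta_0(dz)-\omega\mathcal K(\omega z)dz\}.$$
For small $c'$ the resulting measure is nonnegative. Leave all other $u$ unchanged. Both laws belong to $\mathcal P_p$. For large $C_1$, coupling the queried items shows that the transcripts of $P$ and $P'$ are within $O(N^{-\beta-1})$ in total variation.

Lemma 12 gives $|\hat\Psi(\xi)|\le N^{C_0}e^{-|\xi|\vartheta}\int\Psi$ for $0\le k\le r$, where $C_0$ depends only on the channel. Fourier inversion yields $\sup\Psi\le N^{C_0+1}\int\Psi$. Half of the mass of $\Psi$ therefore lies in $|z|\ge N^{-C_0-1}/4$, so $\int f_0\Psi\ge N^{-C}\int\Psi$ with $C$ independent of $C_2$. On the other hand,
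$$\Big|\Psi(0)-\int\omega\mathcal K(\omega z)\Psi(z)dz\Big|\le C\int_{|\xi|>\omega}|\hat\Psi|\le CN^{C_0+1-C_2\vartheta_0}\int\Psi .$$
The case $k=0$ controls the normalization. For large $C_2$ we obtain $|e_i|=O(N^{-\beta-2})$. By Lemma 11 and the triangle inequality, $d_{\rm H}^2=O(N^{-\beta-1})$ between $P$ and $Q$.

Since $w$ and $\mathcal K$ are even, $\nu(u)=c'\omega^{-\beta}/2+O(N^{-\beta-2})$ on the subinterval. Lemma 10 completes the proof. ∎

### B.3 Proof of Theorem 5

Fix $0<\varepsilon<\mathcal I/15$ and let $f_\varepsilon(u)=(f(0\mid u)-\varepsilon)_+$. Choose $z_0$ such that $f(z\mid u)\ge f_\varepsilon(u)$ and $\mathcal I(z)\le\mathcal I+\varepsilon$ for $|z|\le z_0$. Set
$$s=\Lambda^2,\qquad\omega^2=(1+\varepsilon)(\mathcal I+3\varepsilon)\,r\log(N/\sqrt r).$$
Write $P(dz\mid u)=P_u^0(dz)+f_\varepsilon(u)w(z)\mathbb I\{|z|\le z_0\}dz$, and define laws in $\mathcal P_p$ by
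$$P'(\cdot\mid u)\propto P_u^0+f_\varepsilon(u)w(z)dz,\qquad Q(\cdot\mid u)\propto P_u^0+f_\varepsilon(u)\frac{2\pi}\omega\sum_{l\in\mathbb Z}w\Big(\frac{2\pi l}\omega\Big)\delta_{2\pi l/\omega}.$$
Gaussian tails and Poisson summation show that both normalizing constants are negligibly far from one. Here we use $\omega^2/s\ge c\Lambda^2$. The transcripts of $P$ and $P'$ are negligibly far apart. Since $w$ is even and the atom at zero is null, $\nu(u)=\pi f_\varepsilon(u)/\omega$ up to a negligible error.

Under $P'$, give each item $r$ potential responses. Call the item *bad* if $Z$ comes from the second component and $\Sigma_k(Z)>k(\mathcal I+\varepsilon)+\varepsilon r$ for some $k\le r$. This event is negligible, uniformly in $u$. Indeed, the second component puts negligible mass on $|Z|>z_0$, and Hoeffding's inequality handles $|Z|\le z_0$. By Markov's inequality, outside a negligible event every queried item has negligible posterior probability of being bad.

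Consider an item queried $k$ times. Put $\sigma_k=k(\mathcal I+\varepsilon)+2\varepsilon r$ and $\vartheta=\omega/\sigma_k=O(\sqrt{\Lambda/r})$. By Poisson summation, its unnormalized likelihoods under $Q$ and $P'$ differ by $f_\varepsilon(u)\sum_{l\ne0}\hat\Psi(l\omega)$.

In Lemma 12, the exponent inside the integral is always $O(\Lambda)$. Where $\Sigma_k(z)\le k(\mathcal I+\varepsilon)+\varepsilon r$, it is at most $\vartheta^2\sigma_k/2$, because $s=o(r)$ and $\vartheta\to0$. Up to a negligible term, therefore,
$$|e_i|\le3\exp\{-\omega^2/(2\sigma_k)\}+N^C\,\mathbb P_{P'}(\text{item }i\text{ is bad}\mid\text{transcript}).$$

At most $10N/r$ items have $k>r/10$, and for these $e^{-\omega^2/\sigma_k}\le(N/\sqrt r)^{-1-\varepsilon}$. For the others, $\sigma_k\le(\mathcal I+3\varepsilon)r/5$, so $e^{-\omega^2/\sigma_k}\le N^{-5/2}$. Lemma 11 now gives
$$d_{\rm H}^2\le C\big(r^{-1/2}N^{-\varepsilon/2}+N^{-3/2}\big)=o(1/\omega).$$
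Since $1/m=o(1/\omega)$, Lemma 10 yields $\mathrm{Reg}\ge\{\pi\kappa(f_*-\varepsilon)-o(1)\}/\omega$, uniformly over valid procedures. Let $\varepsilon\downarrow0$. ∎

### B.4 Proof of Lemma 6

Beurling's function $B_0$ is entire of exponential type $2\pi$ and bounded on $\mathbb R$. It satisfies $B_0\ge\mathrm{sgn}$ and $\int(B_0-\mathrm{sgn})=1$ (Vaaler, 1985). Thus $B_1(x)=\{1+B_0(-x/(2\pi))\}/2$ majorizes $\mathbb I_{(-\infty,0]}$ with excess integral $\pi$. Its spectrum lies in $[-1,1]$, and all its derivatives are bounded by Bernstein's inequality.

Let $k$ be an even Schwartz probability density with spectrum in $[-1,1]$. Put $B_2(x)=\int_x^\infty(1+Ay)k(y)dy$, with $A$ large enough that $B_2(0)\ge1$. This function increases from one until $-1/A$ and then decreases to zero. It is therefore a majorant with rapidly decaying excess.

Take a Schwartz function $W$ with spectrum in $[-1,1]$ and $0\le W\le W(0)=1$. Set
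$$B_3(x)=W(\delta x)B_1(x)+\{1-W(\delta x)\}B_2(x).$$
This is a majorant with rapidly decaying excess, and its excess integral tends to $\pi$ as $\delta\downarrow0$. Its derivative is Schwartz with spectrum in $[-1-\delta,1+\delta]$. For small $\delta$, the function $B(x)=B_3((x-\varepsilon)/(1+\delta))$ has the required properties. ∎

### B.5 Lemmas for the Upper Bounds

Write $\bar\eta(I)=\mathbb P(\Theta\le0\mid U\in I)$. Under margin $\beta$, put $\gamma=\beta\wedge\frac32$ and $\rho=(r\Lambda)^{-\beta/2}$, and assume $r\ge\Lambda^a$ with $a=a(\beta)$ large.

**Lemma 13.** The following hold uniformly in $I$.

1. For every $P\in\mathcal P$, $\mathbb E\hat A^\pm(I)=\mathbb E[D_L^\pm\mid U\in I]$ and
$$\mathbb E\hat A^-(I)-N^{-3}\le\bar\eta(I)\le\mathbb E\hat A^+(I)+N^{-3}.$$
Outside a negligible event, $|\hat A^\pm-\mathbb E\hat A^\pm|\le C/\Lambda$.
2. Under margin $\beta$, both $\mathbb E\{\hat A^\pm(I)-\bar\eta(I)\}^2$ and $\mathbb E\sup_t|\hat G(t)-\mathbb P(\Theta\le0,U\le t)|^2$ are $O(1/N)+o(\rho)$.

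*Proof.* All probabilities are conditional on $U\in I$.

*Part 1.* The level-$\ell$ run finishes $J_\ell\ge\lfloor b_\ell/r_0\rfloor\ge c\Lambda^6$ items. The event $\{J_\ell=j\}$ is symmetric in the first $j$ items. For any item statistic $Y$, its run average therefore satisfies $\mathbb E[\overline Y;J_\ell=j]=\mathbb E[Y_1;J_\ell=j]$. Run averages are thus unbiased, and the levels telescope.

By Hoeffding's inequality, a level-$\ell$ verdict has the wrong sign with probability at most $2^\ell e^{-3\ell}\le10^{-\ell}$. Since $10^{-L}\le N^{-3}$, the bounds on the means follow. Hoeffding's inequality and a union bound over $J_\ell$ show that each run average is within $\Lambda^{-2}$ of its mean outside a negligible event. Sum over the levels.

*Part 2.* For $k\ge24\ell/\Theta^2$, the conditional probability that $|S_k|<\sqrt{6\ell k}$ is at most $e^{-k\Theta^2/8}$. The mean number of queries in a level-$\ell$ test is therefore
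$$c_\ell\le C\ell\,\mathbb E[k_\ell\wedge\Theta^{-2}]\le C\ell k_\ell^{1-\gamma/2}.$$
The same tail bound gives
$$\mathbb P(D_\ell^\pm\ne\mathbb I\{\Theta\le0\})\le2\cdot10^{-\ell}+\mathbb P(\Theta^2<24\ell/k_\ell).\tag{4}$$
Hence $Y=D_\ell^\pm-D_{\ell-1}^\pm$ has $\mathbb EY^2\le C\ell k_\ell^{-\gamma/2}$. By Bernstein's inequality, $J_\ell\ge j_\ell:=\lfloor b_\ell/(2c_\ell)\rfloor$ outside a negligible event.

We use the following maximal inequality for i.i.d. pairs $(Y_i,U_i)$:
$$\mathbb E\sup_{j\ge j_\ell}\sup_t\Big|\frac1j\sum_{i\le j}Y_i\mathbb I\{U_i\le t\}-\mathbb E[Y;U\le t]\Big|^2\le\frac{C\,\mathbb EY^2}{j_\ell}.$$
It follows from the moment bound for VC classes and Doob's inequality for the reverse submartingale of suprema (van der Vaart and Wellner, 1996, Theorem 2.14.1 and Lemma 2.4.5).

The root mean square error at level $\ell$ is thus at most $C\ell^2k_\ell^{(1-\gamma)/2}/\sqrt N$, up to a negligible term. If $\beta>1$ and $a$ is large, these errors sum to $O(N^{-1/2})$. If $\beta\le1$, they sum to $O(\Lambda^3r^{-\beta/2})$, because $r\le N$. By (4), the bias is at most $2N^{-3}+\Lambda^Cr^{-\beta/2}$. Finally, $\Lambda^Cr^{-\beta}=o(\rho)$. ∎

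Call $(\psi,v)$ *matched* at $P$ if $|\mu-\Theta|\le C\Theta^2$ and $\int\psi^2d\Gamma\le v+C|\Theta|$ almost surely. The default is matched at every $P$.

**Lemma 14.** Let $\hat\phi=\hat A^+(I)-\Delta(I)$. The following hold uniformly in $I$.

1. For every $P\in\mathcal P$, $\mathbb E\hat\phi\ge\bar\eta(I)-2N^{-3}$. Moreover, $|\Delta|\le N^C$ always, and $|\Delta|\le C/\Lambda$ outside a negligible event.
2. Under margin $\beta$ with matched $(\psi,v)$, $\mathbb E\{\hat\phi-\bar\eta(I)\}^2=O(1/N)+o(\rho)$ and
$$\mathbb E\hat\phi-\bar\eta(I)\le\sup_{\omega\ge\omega_*}\mathbb E[B^\circ(\omega\Theta)\mid U\in I]+O(1/N)+o(\rho),$$
where $\omega_*^2=(1-5\varepsilon)\,r\log(Nr^{\gamma/2-1})/v$.

*Proof.* Again condition on $U\in I$. When the refinement is active, $1\le K\le N$. Hence $\omega^2\le Cr_1\Lambda$, $\omega^2h^2\le C\Lambda^{11}$ and $|M|\le N^C$.

Call an item *typical* if $|\Theta|\le2h$, $|\mu|\le2h$ and $\int\psi^2d\Gamma\le(1+3\varepsilon/2)v$. An undecided item has $|S_{r_0}|/r_0\le h/8$. Since $r_0h^2=\Lambda^2$, Hoeffding's inequality shows that the events
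$$\{\text{undecided},\ |\Theta|>h/4\}\quad\text{and}\quad\{\text{hard, not typical}\}\tag{5}$$
are negligible.

*The mean of $M$.* Let $g(\omega)$ be the mean of $M$ given the item and $\omega$. For real $y$, telescoping the product gives
$$|(1+iy/r_1)^{r_1}-e^{iy}|\le\frac{y^2}{2r_1}e^{y^2/(2r_1)}.$$
For a typical item and $y=\xi\omega\mu$, this is at most $C\xi^2\Lambda h^2$. Also $d_1d_2$ has conditional mean $(\mu-\Theta)^2$. For typical items, therefore,
$$0\le g(\omega)-B(\omega\mu)-\omega^2(\mu-\Theta)^2/\varepsilon^2\le2\Lambda^2h^2.\tag{6}$$
Together with (1), this gives $\mathbb I\{\Theta\le0\}\le g(\omega)\le C\Lambda^{11}$.

*The size of $\Delta$.* For a typical item, outside a negligible event, the new responses satisfy $\overline{\psi^2}\le(1+2\varepsilon)v$ and $|d_1|,|d_2|\le5h$. Then, on $[-1,1]$,
$$|\Pi|\le\exp\{\omega^2\overline{\psi^2}/(2r_1)\}\le K^{(1-\varepsilon)/2},\qquad|\Pi'|\le C\omega K^{(1-\varepsilon)/2}.$$
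Thus $|\Pi(\xi)-1|/|\xi|\le CK^{(1-\varepsilon)/2}(\omega\wedge|\xi|^{-1})$, and $|M|\le C\Lambda^{11}K^{(1-\varepsilon)/2}$. Apply Hoeffding's inequality conditionally on the run and its items, with $M$ truncated at this bound. Since $n=K\hat q$, outside a negligible event an active refinement satisfies
$$|\Delta|\le C\Lambda^{11}\hat q+C\Lambda^{12}\sqrt{\hat qK^{-\varepsilon}}.\tag{7}$$
This is at most $C/\Lambda$, because $\hat q\le\Lambda^{-26}$.

*The mean of $\Delta$.* Let $q=\mathbb P(\text{hard})=\mathbb E\hat q$. If $q=0$ then $\Delta=0$, and we read $\hat q/q$ as zero below. Let $\mathcal F$ be generated by the query counts and hardness indicators in the run. Every hard item uses exactly $r_0$ queries. Given $\mathcal F$, the hard items are therefore i.i.d. from the item law conditioned on hardness. With $\omega$ held fixed in the inner expectation,
$$\mathbb E[\Delta\mid\mathcal F]=\mathbb I\{\text{active}\}\,\frac{\hat q}{q}\,\mathbb E[1-g(\omega);\text{hard}].\tag{8}$$
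By (5) and (6), $\mathbb E\Delta\le\mathbb P(\text{hard},\Theta>0)$ up to a negligible term. Hard items have $D_L^+=1$. Hence $\mathbb E\hat\phi\ge\mathbb P(D_L^+=1,\Theta\le0)$ up to a negligible term, which proves part 1.

*Part 2.* If $\beta=\infty$, an item is undecided with negligible probability, and the claim follows from Lemma 13 and (4). Let $\beta<\infty$. By (5), $q\le\Lambda^Cr^{-\beta/2}$.

Apply Bernstein's inequality to the query counts and the hardness indicators, with a union bound over $J$. Outside a negligible event,
$$J\ge c\Lambda^{-1}Nr^{\gamma/2-1},\qquad\hat q\le2q+\Lambda^2/J\le\Lambda^Cr^{-\gamma/2}.$$
On this event, either $\hat q=0$, or the refinement is active and
$$K=J\wedge\big(\lfloor N/r\rfloor/\hat q\big)\ge\Lambda^{-C}Nr^{\gamma/2-1}\ge N^{\gamma/3},\qquad\omega\ge\omega_* .$$
Now (7) gives $\mathbb E\Delta^2\le\Lambda^Cr^{-\beta/2}(r^{-\gamma/2}+N^{-\varepsilon\gamma/3})=o(\rho)$. With Lemma 13, this proves the mean square bound.

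By matching, (5) and Hoeffding's inequality, the event that an item is undecided but not hard is negligible. Therefore
$$\mathbb E\hat\phi-\bar\eta(I)\le\mathbb P(\text{hard},\Theta>0)-\mathbb E\Delta+2N^{-3}.$$
By (8), the right side is at most $\sup_\omega\mathbb E[g(\omega)-\mathbb I\{\Theta\le0\};\text{hard}]+3N^{-3}$. Here the supremum is over $\omega_*^2\le\omega^2\le Cr_1\Lambda$.

For typical items, matching gives $\omega|\mu-\Theta|\le C\omega h^2\le\Lambda^Cr^{-1/2}$. Since $B$ is Lipschitz, (6) yields
$$g(\omega)-\mathbb I\{\Theta\le0\}\le B^\circ(\omega\Theta)+\Lambda^Cr^{-1/2}.$$
The bias bound follows because $B^\circ\ge0$ and $q\Lambda^Cr^{-1/2}=o(\rho)$. ∎

### B.6 Proof of Theorem 7

Replacing $H$ by $\mathbb I\{\Theta\le0\}$ can only increase the FDR, so assume they are equal. Given the calibration data, the expected false discovery proportion is at most $(1-\varpi)\phi(t_1)$. Condition on Step 1 throughout.

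Since $1+x=t_0/t_1$, we have the identity
$$\phi(t_1)=\phi(t_0)+x\{\phi(t_0)-\bar\eta(I_1)\}.$$
In particular, $|\phi(t_1)-\phi(t_0)|\le\alpha/8$. The choice of signs in Step 4, together with Lemmas 13 and 14, gives
$$\mathbb E\hat E\ge\mathbb E\phi(t_1)-\alpha-3N^{-3}.$$
Let $A_0=\mathbb E\hat A^+(I_0)$. The same lemmas show that $|\hat E|\le N^C$ always, and that $|\hat E-(A_0-\alpha)|\le\alpha/8+C/\Lambda\le\alpha/6$ outside a negligible event. There are three cases.

(i) If $\phi(t_0)\le7\alpha/8$, then $\phi(t_1)\le\alpha$ surely.

(ii) If $A_0\ge4\alpha/3$, then outside a negligible event $\hat E\ge\alpha/6$ and $\varpi=1$. The conditional FDR is negligible, hence at most $\alpha$.

(iii) Otherwise $\phi(t_1)\ge3\alpha/4$ surely. Outside a negligible event we have $\hat E\le\alpha/2$, and then
$$\varpi\phi(t_1)\ge\min\{3\alpha/4,\ 6(\hat E_++N^{-2})\}\ge\hat E+N^{-2}.$$
Thus $\mathbb E[(1-\varpi)\phi(t_1)]\le\alpha+4N^{-3}-N^{-2}\le\alpha$.

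All estimates used here are uniform over $\mathcal P$, $r$, $m$ and the outcome of Step 1. This proves the theorem. ∎

### B.7 Proof of Theorem 8

We allow any matched $(\psi,v)$. The function $G(t)-\alpha t$ is strictly convex and vanishes at $0$ and $t_*$. It is at least $c(t-t_*)$ for $t\ge t_*$, and at most $-c(t_*-t)$ on $[t_*/2,t_*]$. Consequently,
$$|t_0-t_*|\le C(\|\hat G-G\|_\infty+1/N).$$

Let $e_1=\hat A^\varsigma(I_0)-\phi(t_0)$ and $e_2=\hat A^{-\varsigma}(I_1)-\bar\eta(I_1)$, both set to zero if $x=0$. Put
$$e=|t_0-t_*|+|\hat\eta-\eta_*|+|\hat\phi-\phi(t_0)|+|e_1|+|e_2|.$$
Lemmas 13 and 14 are uniform in the interval, so $\mathbb Ee^2=O(1/N)+o(\rho)$.

If $e$ is below a small constant, the projection in Step 3 has no effect and $|x|\le Ce$. In that case
$$\hat E=x\{\hat\eta-\bar\eta(I_1)+\phi(t_0)-\alpha+e_1-e_2\}=O(e^2).$$
If $e$ exceeds that constant, then $|x|\le1$ and $|\hat E|\le C(1+e)$. In both cases,
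$$|x|+|t_1-t_*|\le Ce,\qquad|\hat E|\le Ce^2.$$

Since $T'(t_*)=\lambda\phi'(t_*)$ and $\eta$ is Lipschitz,
$$T(t_*)-T(t_1)\le\lambda\{\alpha-\phi(t_1)\}+C(t_1-t_*)^2.$$
The identity in Section B.6 gives $\alpha-\phi(t_1)=\hat\phi-\phi(t_0)-\hat E+x(e_1-e_2)$. The power equals $\mathbb E[(1-\varpi)T(t_1)]$, so
$$\mathrm{Reg}\le\lambda\,\mathbb E[\hat\phi-\phi(t_0)]+C\,\mathbb Ee^2+CN^{-2}.$$
Write $\mathcal B(t)=\sup_{\omega\ge\omega_*}\mathbb E[B^\circ(\omega\Theta)\mid U\le t]$. Lemma 14 now gives
$$\mathrm{Reg}\le\lambda\,\mathbb E\mathcal B(t_0)+O(1/N)+o(\rho).$$
For finite $\beta$, the margin condition and $B^\circ(y)\le C(1+|y|)^{-\beta-1}$ give $\mathcal B\le C\omega_*^{-\beta}=O(\rho)$. For $\beta=\infty$, $\mathbb E|\Delta|$ is negligible, and (4) directly gives $\mathbb E[\hat\phi-\phi(t_0)]=O(N^{-3})$. ∎

### B.8 Proof of Theorem 9

We have $|\Theta(z)|\ge c(|z|\wedge1)$, so a regular boundary implies margin $\beta=1$. Substituting $z=y/\omega$ and using dominated convergence gives, uniformly in $u$,
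$$\omega\,\mathbb E[B^\circ(\omega\Theta)\mid U=u]\longrightarrow\frac{f(0\mid u)}{\Theta'(0)}\int B^\circ\qquad(\omega\to\infty).$$
Also $t_0\to t_*$ in probability, $\lambda=\kappa t_*$ and $1/N=o(\rho)$. For any matched $(\psi,v)$, Section B.7 therefore yields
$$\mathrm{Reg}\le(1+o(1))\,\frac{\sqrt v}{\Theta'(0)}\cdot\frac{(\pi+2\varepsilon)\kappa f_*}{\sqrt{(1-5\varepsilon)\,r\log(N/\sqrt r)}}.\tag{9}$$

Let $\psi_*=\partial_z\log p_z|_{z=0}$. Truncate it and center it under $p_0$ to obtain a bounded function $\psi_0$. Set
$$\psi=\Theta'(0)\,\psi_0/\mathbb E_0[\psi_0\psi_*],\qquad v=\mathbb E_0\psi^2.$$
Applying (3) to $\psi$, $V$ and $\psi^2$ shows that this pair is matched throughout $\mathcal P_p$. As the truncation is removed, $v\to\Theta'(0)^2/\mathcal I$.

By Theorem 7, each of these procedures is valid on all of $\mathcal P$. Taking the upper limit in (9), then letting $\varepsilon\downarrow0$ and removing the truncation, gives $\mathrm{Reg}^*(P;\mathcal P)\le(1+o(1))\mathsf R_{N,r}$. Since $\mathcal P_p\subset\mathcal P$, Theorem 5 gives
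$$(1-o(1))\mathsf R_{N,r}\le\mathrm{Reg}^*(P;\mathcal P_p)\le\mathrm{Reg}^*(P;\mathcal P)\le(1+o(1))\mathsf R_{N,r}.\qquad∎$$
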